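# A Short Convergence Proof and a Counterexample for Adaptive Event-based Distributed Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper revisits the convergence theorem of Wu, Li, Ding, and Li for an adaptive event-triggered algorithm on a connected undirected graph. The local costs may be nonconvex, while their sum is strictly convex and has a minimizer. The initial gains are nonnegative and the initial auxiliary variables sum to zero. A short Lyapunov argument proves convergence and excludes Zeno behavior, for all parameter values, when the local gradients are globally Lipschitz. When they are only locally Lipschitz, as originally assumed, the same argument shows that the agents converge if and only if their states stay bounded. This proviso cannot be dropped: a two-agent polynomial example escapes to infinity in finite time, so the original statement is false as written.**

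***Index Terms*—Distributed optimization, event-triggered control, adaptive control, Lyapunov methods, finite escape time.**

## I. INTRODUCTION

In the distributed optimization problem (DOP), agents that each know one local cost seek the minimizer of the sum by communicating with their neighbors. Continuous-time algorithms with fixed gains and discrete communication are studied in [2], and adaptive gains with continuous communication in [3]. Wu, Li, Ding, and Li [1] combine adaptive gains with event-triggered communication. Their Theorem 1 asserts convergence from every admissible initial state, assuming locally Lipschitz local gradients and a strictly convex global cost.

Two other lines of work are close to this paper. Cheng and Li [4] analyze the same type of gain law and triggering function for consensus. Lemma 1 below, the gain term in our Lyapunov function, and our exclusion of Zeno behavior follow their arguments. Yi *et al.* [5] treat nonconvex costs with globally Lipschitz gradients, in discrete time and with fixed gains tuned from global constants. We borrow their idea of evaluating the cost and the reference gradients at the current average state. An event-triggered algorithm for smooth nonconvex costs is given in [6].

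This paper intends to give a simple proof of [1, Theorem 1]. That theorem cannot be proved as written, since Section IV gives a counterexample. We prove its conclusion under its own assumptions for every trajectory with bounded states, which is the largest possible class of trajectories. The same proof shows that all trajectories are bounded when the gradients are globally Lipschitz. It rests on one change of variables and three elementary inequalities, and it needs no equilibrium analysis and no condition on the parameters.

Section II states the problem, Section III contains the convergence proof, Section IV gives the counterexample, and Section V concludes.

## II. PROBLEM FORMULATION

Each of $N\ge2$ agents holds a cost $f_i:\mathbf R^n\to\mathbf R$, and the DOP is

$$\min_{s\in\mathbf R^n} f(s),\qquad f=\sum_{i=1}^N f_i. \tag{1}$$

*Assumption 1:* Each $f_i$ is differentiable, and $\nabla f_i$ is Lipschitz on every compact set. The function $f$ is strictly convex and has a minimizer $s^*$.

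The existence of $s^*$ is presupposed in [1]. It is the only zero of $\nabla f$. Moreover, $f$ has bounded sublevel sets. Indeed, if $m>0$ is the minimum of $f-f(s^*)$ on the unit sphere about $s^*$, convexity gives $f(s)-f(s^*)\ge m\|s-s^*\|$ outside that sphere.

*Assumption 2:* The communication graph is undirected and connected.

Let $\mathcal E$ be the set of unordered edges, with weights $a_{ij}=a_{ji}>0$ on edges and $a_{ij}=0$ otherwise. Let $L$ be the Kronecker product of the Laplacian matrix with $I_n$. For a stacked vector $x\in\mathbf R^{Nn}$, write

$$y=\frac1N\sum_{i=1}^N x_i,\qquad \bar x=\Pi x=\mathbf 1_N\otimes y,\qquad \delta=x-\bar x,$$

so that $\Pi$ is the orthogonal projection onto the consensus subspace. By connectivity, there is $\lambda>0$ such that

$$x^TLx=\sum_{\mathcal E}a_{ij}\|x_i-x_j\|^2\ge\lambda\|\delta\|^2 .$$

Finally, let $F(x)=\sum_i f_i(x_i)$, so that $F(\bar x)=f(y)$.

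## III. MAIN RESULTS

The algorithm of [1] is

$$\begin{aligned}
\dot x_i&=-\nabla f_i(x_i)-\sum_{j}c_{ij}a_{ij}(\tilde x_i-\tilde x_j)-v_i,\\
\dot v_i&=\sum_{j}c_{ij}a_{ij}(\tilde x_i-\tilde x_j),\\
\dot c_{ij}&=k_{ij}a_{ij}\|\tilde x_i-\tilde x_j\|^2,
\end{aligned}\tag{2}$$

where $k_{ij}=k_{ji}>0$ and $\tilde x_i$ is the value of $x_i$ last broadcast by agent $i$. Put $\mathbf e_i=\tilde x_i-x_i$. Agent $i$ broadcasts at $t=0$ and whenever

$$T_i=\sum_{j}(1+\sigma c_{ij})a_{ij}\|\mathbf e_i\|^2-\frac14\sum_{j}a_{ij}\|\tilde x_i-\tilde x_j\|^2-\mu e^{-\nu t}\ge0, \tag{3}$$

where $\sigma,\mu,\nu>0$. These are equations (3) and (4) of [1], in the form used in the proofs there. The initial data satisfy

$$\sum_i v_i(0)=0,\qquad c_{ij}(0)=c_{ji}(0)\ge0. \tag{4}$$

Nonnegativity of the gains is implicit in [1], whose inequality (13) relies on it.

Define $L_c\succeq0$ like $L$, with weights $c_{ij}a_{ij}$. Then

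$$\dot x=-\nabla F(x)-v-L_c\tilde x,\qquad \dot v=L_c\tilde x. \tag{5}$$

Since $\Pi L_c=0$, we have $\Pi v\equiv0$.

Between events, (2) is a locally Lipschitz differential equation. One broadcast may trigger others at the same instant, but an agent that has just broadcast has $\mathbf e_i=0$ and hence $T_i<0$. After at most $N$ broadcasts, therefore, all $T_i$ are negative and the flow resumes. This defines a solution on a maximal interval $[0,\tau)$, on which $T_i\le0$ and every compact subinterval contains finitely many events. If $\tau<\infty$, then either $(x,v,c)$ is unbounded or events accumulate at $\tau$.

We first record what the triggering rule provides.

*Lemma 1:* Let Assumption 2 and (4) hold, and put $q=\tilde x^TL\tilde x+2N\mu e^{-\nu t}$. On $[0,\tau)$,

$$\lambda\|\delta\|^2\le4q,\qquad -x^TL_c\tilde x\le\frac{q}{2\sigma}-\frac12\tilde x^TL_c\tilde x. \tag{6}$$

*Proof:* Using $\|\mathbf e_i-\mathbf e_j\|^2\le2\|\mathbf e_i\|^2+2\|\mathbf e_j\|^2$ and summing the inequalities $T_i\le0$ gives

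$$\mathbf e^T(L+\sigma L_c)\mathbf e\le2\sum_{i,j}(1+\sigma c_{ij})a_{ij}\|\mathbf e_i\|^2\le q.$$

Since $x=\tilde x-\mathbf e$, we have $x^TLx\le2\tilde x^TL\tilde x+2\mathbf e^TL\mathbf e$ and $-x^TL_c\tilde x\le\frac12\mathbf e^TL_c\mathbf e-\frac12\tilde x^TL_c\tilde x$. Both claims follow. ∎

*Theorem 1:* Let Assumptions 1 and 2 and (4) hold, with arbitrary $k_{ij},\sigma,\mu,\nu>0$. Suppose that either

(a) every $\nabla f_i$ is globally Lipschitz, or

(b) $x$ is bounded on $[0,\tau)$.

Then $\tau=\infty$, there is no Zeno behavior, each $c_{ij}$ has a finite limit, and

$$x_i(t)\to s^*,\qquad v_i(t)\to-\nabla f_i(s^*)\qquad(i=1,\dots,N).$$

Conversely, this conclusion implies (b).

*Proof:* The converse is immediate. In either case (a) or (b), all $x_i(t)$, and hence $y(t)$, lie in a convex set $S$ on which every $\nabla f_i$ is Lipschitz with a common constant $M$. Here $S$ is $\mathbf R^n$ or a closed ball. The map $G(x)=\nabla F(x)-x$ is then Lipschitz on $S^N$ with constant $\ell=M+1\ge1$. Set

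$$u=x+v+G(\bar x)=\delta+v+\nabla F(\bar x),\qquad d=G(x)-G(\bar x).$$

Then $u+d=v+\nabla F(x)$, so (5) gives

$$\dot x=-(u+d)-L_c\tilde x,\qquad \dot{\bar x}=-\Pi(u+d),\qquad \dot u=-(u+d)+\frac{\mathrm d}{\mathrm dt}G(\bar x), \tag{7}$$

with $\|d\|\le\ell\|\delta\|$ and $\|\frac{\mathrm d}{\mathrm dt}G(\bar x)\|\le\ell\|\dot{\bar x}\|$. The functions being differentiated are locally Lipschitz in $t$, and all derivative relations are meant almost everywhere.

Both $\delta$ and $v$ are orthogonal to $\dot{\bar x}$, so $\frac{\mathrm d}{\mathrm dt}f(y)=\nabla F(\bar x)^T\dot{\bar x}=u^T\dot{\bar x}$. By (7) and Young's inequality,

$$\frac{\mathrm d}{\mathrm dt}f(y)=-\|\dot{\bar x}\|^2-d^T\dot{\bar x}\le-\frac12\|\dot{\bar x}\|^2+\frac{\ell^2}{2}\|\delta\|^2, \tag{8}$$

$$\frac{\mathrm d}{\mathrm dt}\frac{\|u\|^2}{4\ell^2}\le\frac{-\|u\|^2+\ell\|u\|(\|\delta\|+\|\dot{\bar x}\|)}{2\ell^2}\le-\frac{\|u\|^2}{4\ell^2}+\frac12\|\delta\|^2+\frac12\|\dot{\bar x}\|^2, \tag{9}$$

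$$\frac{\mathrm d}{\mathrm dt}\frac{\|\delta\|^2}{2}=-\delta^T(u+d)-x^TL_c\tilde x\le\frac{\|u\|^2}{8\ell^2}+(2\ell^2+\ell)\|\delta\|^2-x^TL_c\tilde x. \tag{10}$$

Let $\alpha=40\ell^2/\lambda+1/\sigma$ and

$$V=f(y)-f(s^*)+\frac{\|u\|^2}{4\ell^2}+\frac{\|\delta\|^2}{2}+\sum_{\mathcal E}\frac{(c_{ij}-\alpha)^2}{4k_{ij}}+\frac{\alpha N\mu}{\nu}e^{-\nu t}.$$

By (2), the last two terms together have derivative $\frac12\tilde x^TL_c\tilde x-\frac\alpha2q$. Adding this to (8)–(10), and using $\ell\ge1$ and then (6), we obtain

$$\begin{aligned}
\dot V&\le-\frac{\|u\|^2}{8\ell^2}-\|\delta\|^2+\Big(5\ell^2\|\delta\|^2-x^TL_c\tilde x+\frac12\tilde x^TL_c\tilde x-\frac\alpha2q\Big)\\
&\le-\frac{\|u\|^2}{8\ell^2}-\|\delta\|^2 .
\end{aligned}\tag{11}$$

Hence $0\le V\le V(0)$, so $y,u,\delta$ and $c$ are bounded. It follows that $x,v,\tilde x$ are bounded and, by (7), so are $\dot x,\dot\delta,\dot u$.

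Suppose that $\tau<\infty$. By (3), an event of agent $i$ at a positive time requires $\|\mathbf e_i\|^2\sum_j(1+\sigma c_{ij})a_{ij}\ge\mu e^{-\nu\tau}$. Thus $x_i$ travels at least a fixed positive distance between consecutive events, at bounded speed. Events therefore cannot accumulate at $\tau$. As $(x,v,c)$ is bounded, this is a contradiction. So $\tau=\infty$, and there is no Zeno behavior.

By (11), $u$ and $\delta$ are square integrable on $[0,\infty)$. They are also Lipschitz, so they tend to zero (Barbalat's lemma [7]). In particular, $\nabla f(y)=\sum_iu_i\to0$. Every limit point of the bounded function $y$ is therefore $s^*$. Hence $x_i=y+\delta_i\to s^*$ and $v_i=u_i-\delta_i-\nabla f_i(y)\to-\nabla f_i(s^*)$. Each $c_{ij}$ is nondecreasing and bounded, so it converges. ∎

*Remark 1:* The sum $x+v$, which also appears in [1], has a derivative free of $L_c$. Adding $G(\bar x)$ turns it into the stable filter $u$, driven only by $\delta$ and $\dot{\bar x}$. The descent of $f$ absorbs $\dot{\bar x}$, and the adaptive gains absorb $\delta$. The constants $\ell,\lambda,\alpha$ occur only in the analysis, so the algorithm remains fully distributed.

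*Remark 2:* The argument in [1] confines the trajectory to the set (19) there, which is bounded in $x$, without proving that it stays in that set. It thus presupposes (b). It also uses a uniform positive lower bound on the disagreement, although the disagreement tends to zero. Finally, it uses the inequality $\sum_i(x_i-s^*)^T(\nabla f_i(x_i)-\nabla f_i(s^*))\ge0$, which fails for $f_1=-s^2/2$, $f_2=s^2$ and $x=(1,0)$. The proof above needs neither of these two bounds.

Without a global Lipschitz constant, boundedness can still be secured by a choice of parameters that depends on the problem data.

*Corollary 1:* Let Assumptions 1 and 2 hold. Fix $\sigma>0$ and initial data satisfying (4). There is $\varepsilon>0$ such that the conclusion of Theorem 1 holds whenever $\mu/\nu\le\varepsilon$ and $k_{ij}\ge1/\varepsilon$ on every edge.

*Proof:* Put $B=1+f(y(0))-f(s^*)+\frac14\|u(0)\|^2+\frac12\|\delta(0)\|^2$. The set

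$$K=\{x: f(y)-f(s^*)+\tfrac12\|\delta\|^2\le B\}$$

is compact and contains $x(0)$. Choose a closed ball $S$ with $K$ in the interior of $S^N$, and fix the corresponding $\ell$ and $\alpha$. For small $\varepsilon$ we have $V(0)\le B$. While $x\in S^N$, inequality (11) holds and keeps $x$ in $K$. Thus $x$ never reaches the boundary of $S^N$, and (b) holds. ∎

## IV. A COUNTEREXAMPLE

We now show that Assumptions 1 and 2 alone do not imply convergence. Take $N=2$, $n=1$, $a_{12}=1$, and

$$f_1(s)=\frac{s^2}{2}-\frac{s^5}{5},\qquad f_2(s)=\frac{s^2}{2}+\frac{s^5}{5}.$$

Both assumptions hold, and $f(s)=s^2$ is even strongly convex. Write $c=c_{12}$ and $k=k_{12}$.

*Theorem 2:* For these costs, let $k,\sigma,\mu,\nu>0$ and $c(0)\ge0$ be arbitrary. Put $C=c(0)+8k$ and choose $R$ with $R^3>2(1+4C)$. The solution with $x(0)=(R,-R)$ and $v(0)=0$ has $\tau\le2/(3R^3)$, and $x_1(t)=-x_2(t)\to\infty$ as $t\to\tau$.

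*Proof:* Let $z=\tilde x_1-\tilde x_2$ and $w=v_1=-v_2$. Both $x_1$ and $-x_2$ solve

$$\dot p=p^4-p-cz-w,\qquad p(0)=R.$$

By uniqueness, $x_1=-x_2=p$, whatever the event times are. Hence $z$ is a sum of two past or present values of $p$. Also, $\dot c=kz^2$ and $\dot w=cz$. Derivatives at event times are taken from the right.

Let $t_1\in[0,\tau]$ be maximal such that $\dot p\ge p^4/2$ on $[0,t_1)$, and suppose that $t_1<\tau$. On $[0,t_1]$ the function $p$ increases from $R>1$, so $0<z\le2p$. On $[0,t_1)$ we therefore have

$$\dot c\le4kp^2\le\frac{8k\dot p}{p^2},\quad\text{so that}\quad c\le c(0)+\frac{8k}{R}\le C,$$

$$\dot w\le2Cp\le\frac{4C\dot p}{p^3},\quad\text{so that}\quad w\le\frac{2C}{R^2}\le2C.$$

Consequently, at $t_1$,

$$\dot p\ge p^4-(1+4C)p>\frac{p^4}{2}.$$

Since $\dot p$ is right-continuous, this contradicts the maximality of $t_1$.

Thus $\frac{\mathrm d}{\mathrm dt}p^{-3}\le-\frac32$ on $[0,\tau)$, which forces $\tau\le2/(3R^3)$. By Theorem 1, the increasing function $p$ is unbounded. ∎

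*Remark 3:* Theorem 2 is consistent with Corollary 1, because here the initial state is chosen after the parameters. Condition (a) is sufficient for boundedness but not necessary. For instance, the simulation in [1] includes exponential costs, to which case (b) and Corollary 1 apply but case (a) does not. We do not decide whether convexity of every $f_i$ would by itself imply (b).

## V. CONCLUSIONS

Theorem 1 of [1] is false with only locally Lipschitz gradients, and it is true with globally Lipschitz gradients. Under the original assumptions, unboundedness of the states is the only way in which it can fail. The positive statements, together with the exclusion of Zeno behavior, follow from the single inequality (11).
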